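# Optimal Path-wise Prediction of Langevin Systems with Missing Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how accurately the resolved variables of a time-discretized Langevin-type system can be predicted, path by path, when the drift of the unresolved variables has to be learned. The noise amplitudes and a dissipative Lipschitz background drift are known. The missing drift is compactly supported, Lipschitz, and of Sobolev class $H^\beta$ with $\beta>1$. The data are one fully observed stationary trajectory of duration $S$.

The known bound on the strong error at horizon $\tau$ is $\mathcal O(\tau^2\epsilon)$, where $\epsilon$ is the nonparametric regression rate. For small time steps $\Delta$, large $S$, and bounded horizons that are not too short, we prove that the minimax error has the exact order $\tau^{3/2}(r_0+\sqrt\Delta\,\epsilon)$. The rate $r_0$ is explicit and polynomially smaller than $\epsilon$. For the scalar underdamped Langevin equation, $r_0=S^{-(2\beta+1)/(4\beta+3)}$, whereas $\epsilon=S^{-\beta/(2\beta+2)}$. A Markovian closure model attains the upper bound, and the lower bound holds for every predictor.

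## 1 Introduction

Closure modeling replaces the unknown components of a dynamical system by functions estimated from data. Its accuracy is usually analyzed in two steps. One bounds the regression error, and then propagates this error through the dynamics.

Harlim, Jiang, Liang and Yang [8] carried out this program for the Euler–Maruyama discretization of a stochastic differential equation. Their Theorem 2 gives the bound $\mathcal O(\epsilon T^2\Delta^2)$ for the strong error of the resolved variables after $T$ steps of size $\Delta$. Here $\epsilon$ is the $L^2$ error of the learned drift, and the true and learned systems share their noise. They combine this bound with the optimal regression rate of Stone [12] to interpret an experiment on Langevin dynamics.

An optimal regression rate need not give an optimal prediction rate. A trajectory responds to time integrals of the drift error, and the noise makes the oscillatory parts of that error cancel. In this article we find the exact size of this effect for Langevin-type systems, under the assumptions listed in the abstract and made precise in Section 2. There are three conclusions.

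1. The factor $(T\Delta)^2\epsilon$ can be replaced by $(T\Delta)^{3/2}(r_0+\sqrt\Delta\,\epsilon)$. In the range of horizons we consider, no predictor does better, whatever its memory or architecture.
2. At a fixed time step, Stone's exponent is optimal for prediction. As the time step decreases, a strictly faster rate takes over.
3. When the resolved variables carry no noise, the faster rate has two regimes, determined by the dimensions and the smoothness.

The cancellation itself is known. Galeati and Ling [6] bound the strong distance between uniformly elliptic diffusions by a $W^{-1,p}$ norm of the difference of their drifts. Our exponent for nondegenerate noise is the one that such a norm suggests. It also appears in the estimation of invariant densities [3] and of densities in Wasserstein distance [11]. Nickl and Ray [10] obtain parametric rates in sufficiently weak norms for the drift of low-dimensional elliptic diffusions.

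For degenerate noise, the closest statistical results are those of Delattre, Gloter and Yoshida [4] and Dexheimer and Strauch [5]. They find nonclassical rates for the invariant density. Their variance bounds contain the two position–velocity scalings that occur below, while the drift rate in [5] has the classical exponent. Error bounds for statistics of learned diffusions, rather than for their paths, are given in [13, 14]. To our knowledge, the minimax rate of path-wise prediction has not been determined before, for either type of noise.

Section 2 sets up the problem and states the two theorems. Section 3 constructs the closure model, Section 4 discusses examples, and Section 5 is a summary. The proofs are in the Appendices.

## 2 Data-Driven Prediction with a Missing Drift

Let $x_t\in\mathbb R^p$ be the resolved variable and $y_t\in\mathbb R^q$ the unresolved variable, where $1\le p\le q$. Put $d=p+q$ and $z_t=(x_t,y_t)$. We consider

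$$
\begin{aligned}
x_{t+1}&=x_t+\Delta By_t+\sigma\sqrt\Delta\,\xi_{x,t+1},\\
y_{t+1}&=y_t+\Delta g(z_t)+\sqrt\Delta\,\xi_{y,t+1}.
\end{aligned}\tag{1}
$$

Here $B=(I_p,0)$, $\sigma\in\{0,1\}$, and the noises are independent standard Gaussians. This is the model of [8, Theorem 2] with resolved drift $By$ and known noise amplitudes. The case $p=q$, $\sigma=0$ is underdamped Langevin dynamics.

**Assumption 1.** The drift is $g=g_0+b$. The known part $g_0$ is globally Lipschitz, and some positive definite quadratic form $U$ satisfies $\nabla U\cdot(By,g_0)\le -c_UU+C_U$ with $c_U>0$. For fixed $\beta>1$ and $M>0$, the missing part belongs to

$$
\mathcal B=\{b:\mathbb R^d\to\mathbb R^q:\ \operatorname{supp}b\subset Q,\ \|b\|_{H^\beta}\le M,\ \operatorname{Lip}(b)\le M\},\qquad Q=[-1,1]^d.
$$

For small $\Delta$, the chain has a unique invariant density $\mu_b$ (Lemma 1). The training data are $N$ steps of a stationary trajectory of (1). The test trajectory is an independent stationary trajectory.

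A *predictor* $\hat x$ is any measurable function of the training data, the initial state of the test trajectory, and all the noises that drive the test trajectory. As in [8], its error is

$$
\mathcal R_T(\hat x,b)=\mathbb E\Big[\max_{0\le t\le T}|\hat x_t-x_t|\Big],
$$

where the expectation includes the training data. The *closure model* associated with an estimator $\hat b$ is the predictor obtained by running (1) with $g_0+\hat b$.

We write

$$
S=N\Delta,\qquad \tau=T\Delta,\qquad J=S^{1/(2\beta+d)},\qquad \epsilon=J^{-\beta}.
$$

Thus $\epsilon$ is Stone's rate for the sample size $S$. This is the effective sample size because difference quotients of $y_t$ have noise variance $1/\Delta$. Our rate is

$$
r=r_0+\sqrt\Delta\,\epsilon,
$$

with $r_0$ given in Table 1.

| Case | $r_0$ |
|---|---|
| $\sigma=1$, $d=2$ | $(\log S/S)^{1/2}$ |
| $\sigma=1$, $d\ge3$ | $S^{-(\beta+1)/(2\beta+d)}$ |
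| $\sigma=0$, $(q-2)\beta<p$ | $S^{-(2\beta+1)/(4\beta+2p+q)}$ |
| $\sigma=0$, $(q-2)\beta=p$ | $(\log S/S)^{(\beta+1)/(2\beta+d)}$ |
| $\sigma=0$, $(q-2)\beta>p$ | $S^{-(\beta+1)/(2\beta+d)}$ |

*Table 1: The part of the prediction rate that persists as $\Delta\to0$.*

Fix $\tau_{\max}>0$. The positive constants $c,C,\Delta_0,S_0,T_0$ below depend only on $p,q,\beta,M,g_0,U$ and $\tau_{\max}$.

### 2.1 An improved strong error bound

**Theorem 1.** *Let Assumption 1 hold, and let $\Delta\le\Delta_0$, $S\ge S_0$ and $0<\tau\le\tau_{\max}$. There is an estimator $\hat b$ with values in $\mathcal B$ whose closure model satisfies*

$$
\sup_{b\in\mathcal B}\mathcal R_T(\hat x,b)\le C\tau^{3/2}r.
$$

*Proof.* See Appendix B. ∎

In every case of Table 1 we have $r_0\le J^{-1/2}\epsilon$ for large $S$. At a fixed horizon, Theorem 1 therefore multiplies the bound $\tau^2\epsilon$ by a factor of at most $C(J^{-1/2}+\sqrt\Delta)$.

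### 2.2 A lower bound for all predictors

**Theorem 2.** *Let Assumption 1 hold, and let $\Delta\le\Delta_0$, $S\ge S_0$, $T\ge T_0$ and $1/J\le\tau\le\tau_{\max}$. Every predictor satisfies*

$$
\sup_{b\in\mathcal B}\mathcal R_T(\hat x,b)\ge c\,\tau^{3/2}r.
$$

*Proof.* See Appendix C. ∎

In this range the two theorems match jointly in $N$, $\Delta$ and $T$, including the logarithms.

## 3 Learning via an Anisotropic Fourier Correction

For a frequency $\omega=(k,\eta)\in\mathbb R^p\times\mathbb R^q$, put $e_\omega(z)=e^{i\omega\cdot z}$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and

$$
\lambda(\omega)=|\eta|^2+\sigma^2|k|^2,\qquad
v(\omega)=\frac1{1+\lambda+|k|},\qquad
w(\omega)=\frac1{1+\lambda+|k|^{2/3}}.
$$

Informally, $v$ is the time over which $e_\omega(z_t)$ stays coherent, averaged over the velocity. The longer time $w$ applies near velocities with $k\cdot By=0$, and reflects the classical hypoelliptic scaling [2]. Neither time can be shorter than one step. Accordingly, the sampling error will be weighted by $v+\Delta$ and the bias by $w+\Delta$.

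Fourier series are taken on $Q'=[-\pi,\pi]^d$. Partition $\mathbb Z^d$ into the dyadic blocks

$$
\{2^i\le1+|k|_\infty<2^{i+1},\quad 2^j\le 1+|\eta|_\infty<2^{j+1}\},\qquad i,j\ge0.
$$

Let $\mathcal V$ be the union of the blocks that meet

$$
\{\omega:\ \langle\omega\rangle^{2\beta}\le r^{-2}(w(\omega)+\Delta)\}.\tag{2}
$$

For a function $\phi$, define

$$
A_t(\phi)=\Delta\sum_{j<t}\phi(z_j),\qquad
[\phi]=\tau^{-1/2}\sup_{b\in\mathcal B}\max_{t\le T}\mathbb E_b|A_t(\phi)|,
$$

where $\mathbb E_b$ refers to the stationary chain. The seminorm $[\,\cdot\,]$ does not depend on the unknown drift.

Fix a finite $S^{-1}$-net $\mathcal N\subset\mathcal B$ in the uniform norm. Fix also a smooth real function $\chi$ that equals $1$ on $Q$ and is supported inside $Q'$. The regression responses are

$$
Y_j=\frac{y_{j+1}-y_j}{\Delta}-g_0(z_j)=b(z_j)+\Delta^{-1/2}\xi_{y,j+1}.
$$

With $n=\lfloor N/3\rfloor$, the estimator is built in three steps.

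**Step 1: a pilot estimate.** Let $\mathsf m$ and $\mathsf y$ be the restrictions to $Q'$ of the measures $n^{-1}\sum_{j<n}\delta_{z_j}$ and $n^{-1}\sum_{j<n}Y_j\delta_{z_j}$. Let $\Pi_J$ project onto the frequencies $|\omega|_\infty\le J$. Choose $\phi_1$ to minimize $\|\Pi_J(\mathsf y-\phi\,\mathsf m)\|_2$ over real trigonometric polynomials $\phi=\Pi_J\phi$ with $\|\phi\|_\infty\le C_0$, where $C_0$ is a large constant. Let $\tilde b$ be a point of $\mathcal N$ nearest to $\phi_1$ in $L^2(Q')$.

**Step 2: a correction.** Set

$$
c_\omega=\frac1{(2\pi)^dn}\sum_{2n\le j<3n}\frac{\mathbf 1_Q(z_j)\,e_{-\omega}(z_j)}{\mu_{\tilde b}(z_j)}\big(Y_j-\tilde b(z_j)\big),
\qquad
\bar b=\tilde b+\chi\sum_{\omega\in\mathcal V}c_\omega e_\omega.
$$

This is the one-step correction of semiparametric statistics [1], applied to all frequencies in $\mathcal V$.

**Step 3: a projection.** Let $\hat b\in\mathcal N$ minimize $[\hat b-\bar b]$. This step makes the closure model uniformly Lipschitz.

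The construction uses $\beta$, $M$ and $T$. We make no claim about its computational cost.

## 4 Examples

### 4.1 Scalar Langevin dynamics

Let $p=q=1$, $\sigma=0$ and $g_0=-V'(x)-\gamma y$ with $\gamma>0$. Suppose that $V$ is smooth and equals a positive quadratic outside a bounded interval. Then the vector field is a bounded Lipschitz perturbation of a stable linear field, so $g_0$ satisfies Assumption 1. This includes the double-well example of [8], after rescaling the noise and modifying the potential far from the wells.

At a fixed horizon, the minimax error is of order

$$
S^{-\frac{2\beta+1}{4\beta+3}}+\sqrt\Delta\,S^{-\frac{\beta}{2\beta+2}}.
$$

For $\beta=2$ this is $S^{-5/11}+\sqrt\Delta\,S^{-1/3}$, and the first term dominates when $\Delta\le S^{-8/33}$. The regression bound gives only $S^{-1/3}$.

If the position also carries noise, the first term becomes $(\log S/S)^{1/2}$ for every $\beta>1$. Adding known noise to the resolved equation can thus improve the optimal exponent.

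### 4.2 Langevin dynamics in three dimensions

Let $p=q=3$ and $\sigma=0$. For $1<\beta<3$, the exponent of $r_0$ is $(2\beta+1)/(4\beta+9)$. For $\beta>3$ it is $(\beta+1)/(2\beta+6)$, the same as with nondegenerate noise. A logarithm appears at $\beta=3$.

## 5 Summary

For the model (1) under Assumption 1, we have identified the minimax strong prediction error as $\tau^{3/2}(r_0+\sqrt\Delta\,\epsilon)$, in the range of Theorem 2. The bound obtained from the regression error has the correct exponent in $N$ at a fixed time step. It loses a power of $S$ when the time step decreases as a power of $S$.

The results do not cover nonlinear resolved drifts, partially identifiable unresolved variables, or horizons that grow with the amount of data.

## Appendix A. Auxiliary estimates

Throughout the Appendices, $\Delta$ is small, $S$ is large, $\tau\le\tau_{\max}$, and constants are uniform over $\mathcal B$. Norms refer to Lebesgue measure. Vector-valued functions are treated componentwise. We write $P_b$ for the transition kernel of (1).

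**Lemma 1.** *The chain has a unique invariant law. It has a density $\mu_b$, and the following hold.*

*(i) $\mu_b\le C$ on $\mathbb R^d$, $\mu_b\ge c$ on $Q'$, $\int|z|^2\mu_b\le C$, and*

$$\|P_b^j(z,\cdot)-\mu_b\|_{TV}\le C(1+|z|^2)e^{-cj\Delta}.$$

*(ii) In stationarity, $\operatorname{Var}\big(n^{-1}\sum_{j<n}\phi(z_j)\big)\le C\|\phi\|_2^2/(n\Delta)$ for $\phi\in L^2$.*

*(iii) For $b,b'\in\mathcal B$, $\ \|\mu_b-\mu_{b'}\|_2^2\le C(\|b-b'\|_2^2\log S+S^{-1})$.*

*Proof.* Choose $n_0\ge2$ so that $\vartheta=n_0\Delta$ lies in $[\vartheta_0/2,\vartheta_0]$, where $\vartheta_0$ is a small constant. We first show that $P_b^{n_0}$ has a density $\mathsf p$ with

$$
\mathsf p(z,z')\le C\ \text{ everywhere},\qquad \mathsf p(z,z')\ge c_R\ \text{ for }|z|,|z'|\le R.\tag{3}
$$

Consider the Gaussian vector

$$
G=\Lambda\xi_y=\Big(n_0^{-3/2}\sum_{j=1}^{n_0}(n_0-j)B\xi_{y,j},\ \ n_0^{-1/2}\sum_{j=1}^{n_0}\xi_{y,j}\Big)\in\mathbb R^d.
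$$

Its covariance consists of an identity block and $2\times2$ blocks with bounded entries and determinant $(n_0^2-1)/(12n_0^2)$. Its eigenvalues are therefore bounded above and below. Write $\xi_y=\Lambda^+G+\xi^\perp$, where $\Lambda^+$ is the pseudoinverse. Condition on $(\xi^\perp,\xi_x)$, which is independent of $G$.

Changing $G$ by $u$ changes the partial sums of $\sqrt\Delta\,\xi_y$ by at most $C\sqrt\vartheta|u|$. By Gronwall's inequality, the path changes by at most $C\sqrt\vartheta|u|$ as well. The contributions of $g$ to $y_{n_0}$ and $x_{n_0}$ then change by at most $C\vartheta^{3/2}|u|$ and $C\vartheta^{5/2}|u|$. Hence

$$
(\vartheta^{-3/2}x_{n_0},\vartheta^{-1/2}y_{n_0})=G+\Psi(G),\qquad\operatorname{Lip}(\Psi)\le C\vartheta\le\tfrac12.
$$

The right side is a bi-Lipschitz bijection of $\mathbb R^d$ applied to $G$, which gives the upper bound in (3). For $|z|\le R$, the inequalities of Doob and Gronwall give $|\Psi(0)|\le C_R$ with probability at least $1/2$. On that event the preimage of $\{|z'|\le R\}$ is bounded, which gives the lower bound.

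We use Harris' theorem in the following form [7]. Suppose that $PU\le\gamma U+K$ with $\gamma<1$. Suppose also that $P(z,\cdot)\ge a\nu$ on $\{U\le R\}$, for a probability measure $\nu$, some $a>0$ and some $R>2K/(1-\gamma)$. Then $P$ has a unique invariant law $\mu$, and

$$\|P^j(z,\cdot)-\mu\|_{TV}\le C(1+U(z))e^{-cj},$$

with constants depending only on $\gamma,K,a,R$.

Assumption 1 gives $P_bU\le(1-c\Delta)U+C\Delta$ for small $\Delta$. Together with (3), this lets us apply the theorem to $P_b^{n_0}$. By uniqueness, the resulting law is also invariant for $P_b$. The drift inequality bounds its second moment, and the identity $\mu_b=\mu_bP_b^{n_0}$ gives the density bounds. This proves (i).

By (3), $\|P_b^{n_0}\phi\|_\infty\le C\|\phi\|_2$. Using Cauchy–Schwarz for $j<n_0$ and (i) for $j\ge n_0$, we obtain

$$|\operatorname{Cov}(\phi(z_0),\phi(z_j))|\le Ce^{-cj\Delta}\|\phi\|_2^2.$$

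Summation proves (ii).

For (iii), start both chains from $\mu_b$ and run them for $j$ steps, with $j\Delta$ a large multiple of $\log S$. The relative entropy of the two path laws is $\frac12j\Delta\int|b-b'|^2\mu_b$. It bounds the squared Hellinger distance between $\mu_b$ and $\mu_bP_{b'}^j$. By (i), the latter law is within $1/S$ of $\mu_{b'}$ in total variation. Since $\mu_b$ and $\mu_{b'}$ are bounded, their $L^2$ distance is at most a constant times their Hellinger distance. ∎

**Lemma 2.** *Let $z$ and $z'$ solve (1) with $b,b'\in\mathcal B$, the same initial state and the same noises. Evaluate $A_t$ along $z$, and put $\mathcal D=\Delta\sum_{t<T}|A_t(b'-b)|$. Then*

$$
\max_{t\le T}|x'_t-x_t|\le C\mathcal D,\qquad
\Big|x'_T-x_T-\Delta\sum_{t<T}BA_t(b'-b)\Big|\le C\tau\mathcal D.
$$

*Proof.* We have $x'_t-x_t=\Delta\sum_{j<t}B(y'_j-y_j)$. Since $g_0+b'$ is Lipschitz,

$$
|y'_t-y_t-A_t(b'-b)|\le C\Delta\sum_{j<t}|z'_j-z_j|.
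$$

Gronwall's inequality gives $\Delta\sum_{j<T}|z'_j-z_j|\le C\mathcal D$. Both claims follow by substitution. ∎

The next lemma quantifies the cancellation. Part (i) is a discrete-time version of the resolvent and martingale method of [9]; see also [6].

**Lemma 3.** *There is a Hilbertian seminorm $\|\cdot\|_*$ on $L^2(\mathbb R^d)$, depending on $T$ and $\Delta$ but not on $b$, with the following properties.*

*(i) For compactly supported Lipschitz $\phi$ and $t\le T$, $\ \mathbb E_b|A_t(\phi)|\le C\sqrt\tau\,\|\phi\|_*$.*

*(ii) If $\zeta$ is smooth, supported in $Q'$, and $\|\zeta\|_{C^{d+3}}\le1$, then*

$$
\Big\|\zeta\sum_{\omega\in\mathbb Z^d}f_\omega e_\omega\Big\|_*^2\le C\sum_\omega(w(\omega)+\Delta)|f_\omega|^2,
\qquad
\|\zeta e_\omega\|_*^2\le C(v(\omega)+\Delta).
$$

*Proof.* Let $\mathsf H$ be the Gaussian convolution with Fourier multiplier $e^{-\Delta\lambda/2}$. Put

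$$
\Phi_s(z)=(x+\Delta By,\ y+s\Delta g(z)),\qquad \mathsf K\phi=(\mathsf H\phi)\circ\Phi_0.
$$

The shear $\Phi_0$ preserves volume, so $\|\mathsf K\phi\|_2=\|\mathsf H\phi\|_2\le\|\phi\|_2$. With $\rho=1-1/(2T)$, define

$$
u=\Delta\sum_{j\ge0}\rho^j\mathsf K^j\phi,\qquad\|\phi\|_*^2=\operatorname{Re}\langle\phi,u\rangle.
$$

Then $\Delta\phi=u-\rho\mathsf Ku$. Writing $\mathcal E=\|u\|_2^2-\|\mathsf Hu\|_2^2\ge0$, we get

$$
\Delta\|\phi\|_*^2=\|u\|_2^2-\rho\operatorname{Re}\langle\mathsf Ku,u\rangle\ge(1-\rho)\|u\|_2^2+\tfrac\rho2\mathcal E.
$$

So the quadratic form is nonnegative. Using also $se^{-s}\le1-e^{-s}$, we obtain

$$
\|u\|_2^2\le2\tau\|\phi\|_*^2,\qquad
\Delta\|\nabla_y\mathsf Hu\|_2^2\le\mathcal E\le4\Delta\|\phi\|_*^2.\tag{4}
$$

(i) Decompose

$$
\begin{aligned}
\Delta\phi(z_j)={}&\big(u(z_j)-u(z_{j+1})\big)+(1-\rho)\mathsf Ku(z_j)\\
&+\big(u(z_{j+1})-\mathsf Hu(\Phi_1z_j)\big)+\big(\mathsf Hu(\Phi_1z_j)-\mathsf Hu(\Phi_0z_j)\big),
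\end{aligned}
$$

and sum over $j<t$. For $s\in[0,1]$ the map $\Phi_s$ is uniformly bi-Lipschitz, so $\Phi_sz_j$ has density at most $C$.

The first two terms contribute at most $C\|u\|_2$ in mean. The third is a martingale difference with conditional variance $(\mathsf H|u|^2-|\mathsf Hu|^2)(\Phi_1z_j)$. The function in parentheses is nonnegative and has integral $\mathcal E$, so the martingale has variance at most $CT\mathcal E$. The fourth term equals

$$\Delta\int_0^1g(z_j)\cdot\nabla_y\mathsf Hu(\Phi_sz_j)\,ds.$$

By Cauchy–Schwarz, its sum has mean modulus at most $C\tau\|\nabla_y\mathsf Hu\|_2$. Now apply (4).

(ii) Put $\omega_j=(k,\eta+j\Delta B^\top k)$. Since $\mathsf Ke_\omega=e^{-\Delta\lambda(\omega)/2}e_{\omega_1}$,

$$
|\langle\phi,\mathsf K^j\phi\rangle|\le C\int|\hat\phi(\omega)||\hat\phi(\omega_j)|\exp\Big(-\frac\Delta2\sum_{l<j}\lambda(\omega_l)\Big)d\omega.\tag{5}
$$

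We have the identity

$$
\frac1j\sum_{l<j}|\eta+l\Delta B^\top k|^2=\Big|\eta+\frac{j-1}2\Delta B^\top k\Big|^2+\frac{j^2-1}{12}\Delta^2|k|^2.
$$

Let $F_s(\omega)=\exp(-cs\lambda(\omega)-cs^3|k|^2)$. For $j\ge2$, the identity shows that the exponential in (5) is at most both $F_{j\Delta}(\omega)$ and $F_{j\Delta}(\omega_j)$. The arithmetic–geometric mean inequality and a change of variables then bound (5) by $C\int|\hat\phi|^2F_{j\Delta}$.

Since $\rho^j\le e^{-cj\Delta}$,

$$\Delta\sum_{j\ge2}\rho^jF_{j\Delta}\le\int_0^\infty e^{-cs}F_s\,ds\le Cw.$$

The terms $j=0,1$ contribute at most $2\Delta\|\phi\|_2^2$. Therefore

$$
\|\phi\|_*^2\le C\int(w+\Delta)|\hat\phi|^2.\tag{6}
$$

Now $|\hat\zeta(\omega)|\le C\langle\omega\rangle^{-d-3}$. By Cauchy–Schwarz,

$$\Big|\sum_\omega f_\omega\hat\zeta(\omega'-\omega)\Big|^2\le C\sum_\omega|f_\omega|^2\langle\omega'-\omega\rangle^{-d-3}.$$

Insert this into (6) and use $w(\omega')\le Cw(\omega)\langle\omega'-\omega\rangle^2$. This proves the first bound.

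For the second bound, discard the exponential in (5):

$$
\|\zeta e_\omega\|_*^2\le C\int\langle\omega'-\omega\rangle^{-d-3}\Big(\Delta\sum_{j\ge0}\rho^j\langle\omega'_j-\omega\rangle^{-d-3}\Big)d\omega'.
$$

The points $\omega'_j$ lie on a line with spacing $\Delta|k'|$. The expression in parentheses is therefore at most $C\min\{1,\Delta+1/|k'|\}$, and the integral is at most $C(\Delta+\langle k\rangle^{-1})$. Combine this with the first bound and with $\min\{w,\langle k\rangle^{-1}\}\le Cv$. ∎

The last lemma is where the exponents of Table 1 arise. For $R\ge2$ and $0<\delta<1$, define

$$
\mathcal V_0(R)=\{\omega\in\mathbb Z^d:\langle\omega\rangle^{2\beta}\le R^2w(\omega)\},\qquad
\mathcal A_\delta=\{\omega:\ |k|\le\delta\lambda,\ \lambda\ge\delta^{-2}J\}.
$$

**Lemma 4.** *For each fixed $L\ge1$,*

$$
\sum_{\mathcal V_0(L/r_0)}v\le C_LSr_0^2,\qquad|\mathcal V_0(L/r_0)|\le C_LJ^d.
$$

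*For each fixed $\delta$ and all large $S$,*

$$\sum_{\mathcal V_0(1/r_0)\cap\mathcal A_\delta}\lambda^{-1}\ge c_\delta Sr_0^2.$$

*Proof.* Put

$$
\alpha_1=\frac{d-2}{\beta+1},\qquad
\alpha_{1/2}=\frac{p-1+q/2}{\beta+1/2},\qquad
\alpha_{1/3}=\frac{p-1+q/3}{\beta+1/3}.
$$

The difference $\alpha_1-\alpha_{1/2}$ has the sign of $(q-2)\beta-p$. Also $\alpha_{1/2}>\alpha_{1/3}>0$, because $q\beta>p-1$.

Let $\alpha=\alpha_1$ if $\sigma=1$, and $\alpha=\max\{\alpha_1,\alpha_{1/2}\}$ if $\sigma=0$. Let $\iota=1$ in the two logarithmic cases of Table 1, and $\iota=0$ otherwise. The table says that $r_0=(\log^\iota S/S)^{1/(2+\alpha)}$. For $R\asymp1/r_0$ it follows that

$$
R^\alpha\log^\iota R\asymp Sr_0^2,\qquad r_0\ge J^{-\beta-1},\qquad R^{1/(\beta+1/2)}/J\to\infty.\tag{7}
$$

Suppose that $\sigma=1$. Then $v\asymp w\asymp\langle\omega\rangle^{-2}$, and $\mathcal V_0(R)$ lies between two balls with radii of order $R^{1/(\beta+1)}$. Intersecting with $\mathcal A_\delta$ removes only the ball $|\omega|<\sqrt J/\delta$. All three claims follow by summing over shells.

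Suppose that $\sigma=0$. Index a dyadic block by $(s,t)$, where $\langle k\rangle\asymp R^s$ and $\langle\eta\rangle\asymp R^t$. Up to constant factors in $R$, the blocks meeting $\mathcal V_0(R)$ are those in the convex polygon

$$
s,t\ge0,\qquad\beta\max\{s,t\}+\max\{s/3,t\}\le1.
$$

A block has $\asymp R^{ps+qt}$ points. Its sum of $v$ is $\asymp R^{f(s,t)}$, where $f=ps+qt-\max\{s,2t\}$.

The function $f$ is concave, and affine on each side of the line $s=2t$. The vertices of the two resulting pieces are the origin, one point on each axis, and

$$
p_\nu=\frac{(1,\nu)}{\beta+\nu},\qquad\nu=1,\tfrac12,\tfrac13.
$$

We have $f(p_\nu)=\alpha_\nu$. The vertices on the $t$-axis and the $s$-axis give values strictly below $\alpha_1$ and $\alpha_{1/3}$, respectively. Thus $\max f=\alpha$. The maximum is attained at a single vertex if $\iota=0$, and along the segment $[p_{1/2},p_1]$ if $\iota=1$.

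Block sums decay geometrically away from the maximizers, so $\sum_{\mathcal V_0(R)}v\le CR^\alpha\log^\iota R$. Since $q\beta>p$, the function $ps+qt$ is maximal only at $p_1$. This gives $|\mathcal V_0(R)|\le CR^{d/(\beta+1)}$. By (7), the two upper bounds follow.

For the lower bound, take a block at the maximizing vertex, or $\asymp\log R$ blocks along the maximizing segment. Shrink the scale of $\eta$ by a constant factor, and that of $k$ by a factor depending on $\delta$. The new blocks lie in $\mathcal V_0(R)$ and satisfy $|k|\le\delta\lambda$. They also satisfy $\lambda\ge cR^{1/(\beta+1/2)}$, so by (7) they lie in $\mathcal A_\delta$ for large $S$. Each contributes at least $c_\delta R^\alpha$. ∎

## Appendix B. Proof of Theorem 1

Write $\mu=\mu_b$. By Lemma 2 and the independence of the test trajectory,

$$\mathcal R_T(\hat x,b)\le C\tau^{3/2}\,\mathbb E[\hat b-b].$$

Step 3 gives $[\hat b-b]\le2[\bar b-b]+C/S$, and we always have $[\hat b-b]\le C$.

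By Lemma 1(i), the joint law of the two data blocks used in Steps 1 and 2 is within $Ce^{-cS}$ of the product law in total variation. It therefore suffices to prove $\mathbb E[\bar b-b]\le Cr$ when these blocks are independent.

We will use two facts. Lemmas 1(i) and 3(i) give

$$
[\phi]\le C\min\{\|\phi\|_1,\|\phi\|_*\}.\tag{8}
$$

Lemma 1(ii) and the orthogonality of the noise terms give, for $f\in\mathcal B$,

$$
\operatorname{Var}\Big(\frac1n\sum_{j<n}\phi(z_j)(Y_j-f(z_j))\Big)\le\frac CS\|\phi\|_2^2.\tag{9}
$$

**The pilot.** In this paragraph all functions are restricted to $Q'$. Put

$$Z=\|\Pi_J(\mathsf y-b\mu)\|_2+C_0\|\Pi_{2J}(\mathsf m-\mu)\|_2.$$

By (9) and Lemma 1(ii), $\mathbb EZ^2\le CJ^d/S=C\epsilon^2$. Every polynomial $\phi$ allowed in Step 1 satisfies $\Pi_J(\phi(\mathsf m-\mu))=\Pi_J(\phi\,\Pi_{2J}(\mathsf m-\mu))$. Hence

$$
\|\Pi_J(\mathsf y-\phi\,\mathsf m)-\Pi_J((b-\phi)\mu)\|_2\le Z.
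$$

For large $C_0$, a de la Vallée Poussin mean $\phi_*$ of $b$ is allowed in Step 1 and satisfies $\|\phi_*-b\|_2\le C\epsilon$. The minimality of $\phi_1$ then gives

$$\|\Pi_J((\phi_1-\phi_*)\mu)\|_2\le C\epsilon+2Z.$$

Pair this function with $\phi_1-\phi_*$ and use $\mu\ge c$. We obtain $\|\phi_1-\phi_*\|_2\le C(\epsilon+Z)$. Thus $h=b-\tilde b$ satisfies

$$
\mathbb E\|h\|_2^2\le C\epsilon^2.\tag{10}
$$

**The correction.** Condition on $\tilde b$, and let $\bar c_\omega$ be the conditional mean of $c_\omega$. It is the Fourier coefficient of $h\mu/\mu_{\tilde b}$. Since $\chi h=h$,

$$
\bar b-b=-\chi(I-\Pi_{\mathcal V})h+\chi\sum_{\mathcal V}(c_\omega-\bar c_\omega)e_\omega+\chi\Pi_{\mathcal V}\Big(h\,\frac{\mu-\mu_{\tilde b}}{\mu_{\tilde b}}\Big)=:E_1+E_2+E_3.
$$

For the bias $E_1$, Lemma 3(ii) and (2) give

$$
\|E_1\|_*^2\le C\sum_{\omega\notin\mathcal V}(w+\Delta)|h_\omega|^2\le Cr^2\sum_\omega\langle\omega\rangle^{2\beta}|h_\omega|^2\le Cr^2.
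$$

For the sampling error $E_2$, (9) shows that the conditional covariance matrix of $(c_\omega)$ is at most $(C/S)I$. Since $\|\cdot\|_*$ is Hilbertian,

$$
\mathbb E\|E_2\|_*^2\le\frac CS\sum_{\mathcal V}\|\chi e_\omega\|_*^2\le\frac CS\sum_{\mathcal V}(v+\Delta).
$$

The points of $\mathcal V$ with $w\ge\Delta$ belong to $\mathcal V_0(C/r_0)$. The other points satisfy $v\le2\Delta$ and $\langle\omega\rangle^{2\beta}\le C\Delta/r^2\le CJ^{2\beta}$. By Lemma 4, the sum is at most $C(Sr_0^2+\Delta J^d)\le CSr^2$. Hence $\mathbb E\|E_2\|_*\le Cr$.

For $E_3$, note that $\mathcal V$ consists of $\mathcal O(\log^2S)$ blocks. Each is a signed combination of at most four boxes with sides $\mathcal O(S)$. The $L^1$ bound for Dirichlet kernels therefore gives $\|\Pi_{\mathcal V}\|_{L^1\to L^1}\le C\log^{d+2}S$. By Cauchy–Schwarz, Lemma 1(iii) and (10),

$$
\mathbb E\|E_3\|_1\le C\epsilon^2\log^{d+3}S\le CJ^{-\beta-1}\le Cr_0.
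$$

The middle inequality uses $\beta>1$.

Applying (8) to the three terms gives $\mathbb E[\bar b-b]\le Cr$. ∎

## Appendix C. Proof of Theorem 2

We choose a small constant $\delta>0$ at the end of the proof. Constants without the subscript $\delta$ do not depend on it. The thresholds $T_0,\Delta_0,S_0$ are fixed after $\delta$.

We begin with two reductions. First, the risk is nondecreasing in $T$. If $\tau>\delta^2$, we replace $T$ by $\lfloor\delta^2/\Delta\rfloor$, which costs a factor depending on $\delta$. We may thus assume

$$
1/J\le\tau\le\delta^2,\qquad T\ge\delta^{-2}.
$$

Second, $\mu_b\ge c$ on $Q$. So it suffices to prove the bound when the training and test trajectories start independently from the uniform law on $[-\frac14,\frac14]^d$. For $b\in\mathcal B$, these path laws are at most $C$ times the stationary one. The upper density bound and Lemma 3(i) therefore remain valid.

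Let $z^\circ$ solve (1) with $b=0$, using the initial state and noises of the test trajectory. The predictor knows $z^\circ$. In this appendix, $A_t$ is evaluated along $z^\circ$. Fix a smooth real function $\chi_0$ that is supported in $Q$ and equals $1$ on $[-\frac12,\frac12]^d$. Define

$$
L_\omega=\Delta\sum_{t<T}A_t(\chi_0e_\omega),\qquad s_\omega^2=\lambda(\omega)^{-1}+\Delta.
$$

**Lemma 5.** *There is $c_1>0$ such that, for all small $\delta$ and all $\omega\in\mathcal A_\delta\cap\mathbb Z^d$,*

$$\mathbb P(|L_\omega|\ge c_1\tau^{3/2}s_\omega)\ge c_1.$$

*Proof.* Write $s=s_\omega$ and $e_j=e_\omega(z_j^\circ)$. Our reductions give $s^2\le2\delta^2\tau$.

Let $\mathcal G$ be the event that $z^\circ$ stays in $[-\frac12,\frac12]^d$ up to time $T$. The drift is bounded on this cube, so Doob's inequality gives $\mathbb P(\mathcal G^c)\le C\tau\le C\delta^2$. On $\mathcal G$,

$$L_\omega=\Delta\sum_{j<T}a_je_j,\qquad a_j=\Delta(T-1-j).$$

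Put

$$
m=e^{-\Delta\lambda/2},\qquad
m_j=m\,e^{i\Delta(k\cdot By_j^\circ+\eta\cdot g_0(z_j^\circ))},\qquad
\kappa=\frac{\Delta}{1-m}\asymp s^2.
$$

Then $D_{j+1}=e_{j+1}-m_je_j$ is a martingale difference, and

$$
\Delta e_j=\kappa D_{j+1}+\kappa(e_j-e_{j+1})+\kappa(m_j-m)e_j.\tag{11}
$$

We multiply (11) by $a_j$, sum over $j<T$, and treat the three terms in turn.

The first term gives $\mathcal M=\kappa\sum a_jD_{j+1}$. The variable $|D_{j+1}|$ has the law of $|e^{iX}-m|$ with $X\sim N(0,\Delta\lambda)$. Hence $\mathbb E|D_{j+1}|^2=1-m^2$ and $\mathbb E|D_{j+1}|^4\le C(1-m)^2$. It follows that

$$\mathbb E|\mathcal M|^2=\kappa(1+m)\Delta\sum a_j^2\asymp\tau^3s^2.$$

Burkholder's inequality gives $\mathbb E|\mathcal M|^4\le C(\mathbb E|\mathcal M|^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|\mathcal M|\ge c\tau^{3/2}s)\ge c$.

By summation by parts, the second term contributes at most $2\tau\kappa\le C\delta\tau^{3/2}s$.

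For the third term, write

$$
\kappa(m_j-m)=\Delta\,\zeta(y_j^\circ)+R_j,\qquad
\zeta(y)=\frac m{1-m}\big(e^{i\Delta k\cdot By}-1\big).
$$

For every integer $l\ge1$, we have $m/(1-m)\le C_l(\Delta\lambda)^{-l}$. On $\mathcal G$ this gives $|R_j|\le C\Delta|\eta|/\lambda\le C\Delta s$. So the $R_j$ contribute at most $C\tau^2s\le C\delta\tau^{3/2}s$.

The same inequality, together with $|k|\le\delta\lambda$, gives $\|\chi_0\zeta\|_{C^{d+3}}\le C\delta$. On $\mathcal G$, the contribution of $\zeta$ equals $\Delta\sum_{t<T}A_t(\chi_0\zeta e_\omega)$. By Lemma 3 and $v\le1/\lambda$, its mean modulus is at most $C\delta\tau^{3/2}s$.

Altogether, $\mathbb E\big(|L_\omega-\mathcal M|\mathbf 1_{\mathcal G}\big)\le C\delta\tau^{3/2}s$. For small $\delta$, Markov's inequality completes the proof. ∎

**The prior.** Let $\Omega$ contain one frequency from each pair $\pm\omega$ of integer points in

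$$\big(\mathcal V_0(1/r_0)\cup\{|\omega|\le J\}\big)\cap\mathcal A_\delta.$$

For large $S$, a fixed proportion of the ball $\{|\omega|\le J\}$ belongs to $\mathcal A_\delta$. Also $w\le1/\lambda\le3v$ on $\mathcal A_\delta$. Lemma 4 therefore gives

$$
\Theta:=\sum_\Omega s_\omega^2\ge c_\delta Sr^2,\qquad
\sum_\Omega\langle\omega\rangle^{2\beta}\le CS,\qquad
|\Omega|\le CS\epsilon^2.\tag{12}
$$

Let $\psi(z)$ be the vector with entries $\chi_0(z)\cos(\omega\cdot z)$ and $\chi_0(z)\sin(\omega\cdot z)$, for $\omega\in\Omega$. Draw

$$
\theta\sim N(0,\delta^2S^{-1}I),\qquad b_\theta=(\theta\cdot\psi,0,\dots,0).
$$

By (12), $\mathbb E\|b_\theta\|_{H^\beta}^2\le C\delta^2$. By (12) and Hölder's inequality, the trigonometric polynomial multiplying $\chi_0$ and its first derivatives have pointwise variance at most

$$S^{-1}\sum_\Omega\langle\omega\rangle^2\le C\epsilon^{2-2/\beta}.$$

Their degree is $\mathcal O(S)$. By Bernstein's inequality, their suprema are at most twice their maxima over a grid of $\mathcal O(S^d)$ points. Hence $\mathbb E\operatorname{Lip}(b_\theta)\le C\epsilon^{1-1/\beta}\sqrt{\log S}$, which tends to zero. For large $S$ we conclude that

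$$
\mathbb P(b_\theta\notin\mathcal B)\le C\delta^2.\tag{13}
$$

**Linearization.** Let $\ell=\Delta\sum_{t<T}A_t(\psi)$, so that $|\ell|^2=\sum_\Omega|L_\omega|^2$. The vector $\ell$ is known to the predictor, and it is independent of $\theta$ and the training data. Put

$$
u_*=\delta\,\tau^{3/2}\sqrt{\Theta/S}\ \ge\ c_\delta\tau^{3/2}r.
$$

By Lemma 3, $\mathbb E\|b_\theta\|_*^2\le C\delta^2\Theta/S$. So $\mathcal D=\Delta\sum_{t<T}|A_t(b_\theta)|$ has mean at most $Cu_*$. Lemma 2, applied to the drifts $0$ and $b_\theta$, gives for the first coordinate

$$
\mathbb E\Big(\big|(x_T-x_T^\circ)_1-\ell\cdot\theta\big|\,\mathbf 1_{\{b_\theta\in\mathcal B\}}\Big)\le C\tau u_*\le C\delta^2u_*.\tag{14}
$$

**Posterior uncertainty.** The variable

$$\Theta^{-1}\sum_\Omega s_\omega^2\,\mathbf 1\{|L_\omega|\ge c_1\tau^{3/2}s_\omega\}$$

lies in $[0,1]$ and has mean at least $c_1$, by Lemma 5. It is therefore at least $c_1/2$ with probability at least $c_1/2$. Thus

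$$
\mathbb P(|\ell|^2\ge c\,\tau^3\Theta)\ge c_1/2.\tag{15}
$$

Neither the initial law nor the transitions of $x$ depend on $\theta$. The likelihood of the training data is therefore proportional to $\exp\big(-\frac\Delta2\sum_{j<N}|Y_j-b_\theta(z_j)|^2\big)$. Given all the information available to the predictor, $\theta$ is Gaussian with precision matrix

$$
\delta^{-2}S\,I+\Gamma,\qquad\Gamma=\Delta\sum_{j<N}\psi(z_j)\psi(z_j)^\top.
$$

By Cauchy–Schwarz, the posterior variance of $\ell\cdot\theta$ is at least

$$
\frac{|\ell|^4}{\delta^{-2}S|\ell|^2+\ell^\top\Gamma\ell}.\tag{16}
$$

When $b_\theta\in\mathcal B$, each training state has density at most $C$. Hence

$$
\mathbb E\big(\ell^\top\Gamma\ell\,\mathbf 1_{\{b_\theta\in\mathcal B\}}\,\big|\,\ell\big)\le CS\|\ell\cdot\psi\|_2^2\le CS|\ell|^2.
$$

By Markov's inequality and (13), we have $\ell^\top\Gamma\ell\le\delta^{-2}S|\ell|^2$ outside an event of probability $C\delta^2$. Combine this with (15) and (16). For small $\delta$, the posterior standard deviation of $\ell\cdot\theta$ is at least $c_2u_*$ with probability at least $c_1/4$, where $c_2$ does not depend on $\delta$.

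**Conclusion.** A Gaussian variable differs from any given number by at least half its standard deviation with probability at least $1/2$. Applying this to the posterior, every predictor satisfies

$$
\mathbb P\big(|(\hat x_T-x_T^\circ)_1-\ell\cdot\theta|\ge c_2u_*/2\big)\ge c_1/8.
$$

By (13), (14) and Markov's inequality,

$$
\mathbb P\big(b_\theta\in\mathcal B,\ |\hat x_T-x_T|\ge c_2u_*/4\big)\ge c_1/8-C\delta^2.
$$

Fix $\delta$ so small that all the preceding requirements hold and the right side is at least $c_1/16$. Then the supremum of the risk over $\mathcal B$ is at least $cu_*\ge c_\delta\tau^{3/2}r$. ∎

## References

[1] P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

[2] F. Bouchut. Hypoelliptic regularity in kinetic equations. *J. Math. Pures Appl.*, 81, 2002.

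[3] A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields*, 137, 2007.

[4] S. Delattre, A. Gloter, and N. Yoshida. Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. arXiv:2001.10423.

[5] N. Dexheimer and C. Strauch. Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190.

[6] L. Galeati and C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670.

[7] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[8] J. Harlim, S. W. Jiang, S. Liang, and H. Yang. Machine learning for prediction with missing dynamics. arXiv:1910.05861.

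[9] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104, 1986.

[10] R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.*, 48, 2020.

[11] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 50, 2022.

[12] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

[13] H. Zhang, J. Harlim, and X. Li. Error bounds of the invariant statistics in machine learning of ergodic Itô diffusions. *Physica D*, 427, 2021.

[14] J. Zou, H. C. Lie, and Y. Marzouk. Goal-oriented learning of stochastic differential equations using error bounds on path-space observables. arXiv:2603.20467.
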